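\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{objective}{Objective}

\newcommand{\mc}{\mathcal}
\newcommand{\tv}[2]{\|#1-#2\|_{\mathrm{TV}}}
\newcommand{\Psim}{P^{\mathrm{sim}}}
\newcommand{\Pemp}[1]{\hat P^{#1,\mathrm{real}}}
\newcommand{\Bh}{\hat{\mc B}}
\newcommand{\pout}{\pi^{\mathrm{out}}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}

\title{A Short Proof of Safe Sim-to-Real Transfer via P\'olya Urns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

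\begin{abstract}
We revisit safe sim-to-real transfer, where an agent must correct an inaccurate simulator with real data while respecting a safety constraint. Ni and Kamgarpour (2026) gave an algorithm for this problem that explores safely, supports planning for every reward, and has a sample complexity governed by the size of the mismatch region. We give a short proof of their main theorem, for the same algorithm and under the same hypotheses. The idea is to run the algorithm against P\'olya urns in place of the real system. There its model is almost correct by construction, so a counting argument shows that long runs are exponentially unlikely. A given run is at most polynomially more likely in the real system than against the urns, so the conclusion transfers. The proof needs no KL confidence sets, second-order value recursion or pseudo-counts, and the only result it quotes is Hoeffding's inequality. It also lowers the cost of certifying the simulator by a factor of up to the horizon $H$.
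\end{abstract}

\section{Introduction}
Reinforcement learning (RL) on a physical system is limited by the price of each trial and by the damage a bad trial can cause. A simulator helps with both, but only where it is correct, and real trials are needed to find where it is wrong.

\citet{ni2026} study this problem in tabular constrained Markov decision processes (CMDPs). Their algorithm combines simulated and estimated transitions into one model, explores by maximizing an uncertainty bonus in that model, and stops when the maximum is small. Their main theorem gives safe exploration, accurate reward-free planning, and a bound on the stopping time. The stopping time takes up most of the proof. The obstacle is that the bonus is predicted in the agent's model but collected in the real system, and a direct comparison of the two in total variation loses a factor $H^2$ in the leading term. We therefore ask:
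\begin{center}
\emph{can the stopping time be bounded without estimating the bonus in the real system?}
\end{center}

A first line of work, on adaptive reward-free exploration, handles this obstacle in two ways. \citet{kaufmann2021} truncate the bonus value at every step, after which total variation suffices. \citet{menard2021} use a Bernstein inequality and a recursion that loses a factor $1+1/H$ per step, as in \citet{azar2017}. Both then pass from visit counts to their cumulative conditional expectations, called pseudo-counts. \citet{huang2023} bring truncated values to safe exploration. \citet{ni2026} remove the truncation, so that each exploration problem is a linear program, and derive a $(1+1/H)$ recursion from the Donsker--Varadhan inequality. Theirs is the only earlier proof of the theorem that we know.

A second line of work also obtains safety by mixing with a baseline policy, but aims at regret bounds \citep{stradi2025,zuo2026}. It concerns other algorithms and has no simulator. The analysis of \citet{zuo2026} again goes through sums of confidence widths and of their squares.

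Our tool comes from a separate subject, universal coding. Predicting from smoothed counts gives every sequence a probability at most polynomially smaller than any i.i.d.\ source gives it \citep{krichevsky1981,cesa2006,hutter2013}. In RL, \citet{hutter2002} uses the domination of an environment by a Bayes mixture to study Bayesian agents, and \citet{foster2023} sum the coding bound over a tabular model to control its estimation error. We use the same bound to move a tail estimate for the stopping time from one environment to another. Our contributions are as follows.

1. We give a self-contained proof of Theorem~4.1 of \citet{ni2026}. The new part is the stopping-time argument, in which one likelihood ratio replaces the value recursion and the pseudo-count analysis. The safety and planning arguments are condensed from theirs. Appendix~\ref{app:comparison} compares the two proofs.

2. The proof yields a sharper bound. In the cost of identifying where the simulator is reliable, a factor $H^2+1/\gamma$ becomes $H+1/\gamma$, where $\gamma$ is the separation gap; see Theorem~\ref{thm:main}.

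\section{Problem setting}
The model and assumptions are those of \citet{ni2026}, in lighter notation.

\textbf{Notation.} We write $[m]=\{1,\dots,m\}$ and $[x]_+=\max\{x,0\}$. For distributions $p,q$ on a finite set, $\tv pq=\frac12\sum_x|p(x)-q(x)|=\max_D\,(p(D)-q(D))$, where $D$ ranges over subsets.

\subsection{Constrained Markov Decision Processes}
Fix finite state and action sets $\mc S$ and $\mc A$, a horizon $H$, and an initial state $s_1$. Let $\mc Z=[H]\times\mc S\times\mc A$ be the set of \emph{triples}, and put $S=|\mc S|$ and $M=|\mc Z|=HS|\mc A|$. A kernel $R$ assigns a next-state distribution $R(z)=R(\cdot\mid z)$ to each triple $z$. A trajectory visits $z_h=(h,s_h,a_h)$ for $h\in[H]$, so it never visits a triple twice. The value of a policy $\pi$ for a function $f$ on $\mc Z$ is
\[
V_f^{R,\pi}=\E_{R,\pi}\sum_{h=1}^Hf(z_h).
\]
Let $\mc F$ be the set of functions from $\mc Z$ to $[0,1]$. A constraint $c\in\mc F$ and a threshold $\ell\in[0,H]$ are given, and $\pi$ is \emph{feasible under $R$} if $V_c^{R,\pi}\ge\ell$.

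Let $\Pi$ be the set of randomized Markov policies. For $\pi,\pi'\in\Pi$, the \emph{mixture} $\alpha\pi+(1-\alpha)\pi'$ follows $\pi$ for a whole trajectory with probability $\alpha$, and follows $\pi'$ otherwise. Its values are affine in $\alpha$. Below, a \emph{policy} is a Markov policy or such a mixture. For a fixed kernel $R$, each policy $\pi$ has a \emph{Markov equivalent}, given by $\tilde\pi_h(a\mid s)=\Pr_{R,\pi}(a_h=a\mid s_h=s)$ \citep{altman1999}. By induction on $h$, the two policies give $z_h$ the same law under $R$, so all their values under $R$ agree.

\subsection{Safe sim-to-real transfer}
The agent knows a simulator kernel $\Psim$. It learns about the real kernel $P$ only through rollouts, each of which costs $H$ samples.

\begin{objective}
Roll out only policies that are feasible under $P$. After stopping, return for each reward $r\in\mc F$ a policy $\pout$ that is feasible under $P$ and makes $V_r^{P,\pi^\star}-V_r^{P,\pout}$ small. Here $\pi^\star$ maximizes $V_r^{P,\pi}$ over the $\pi\in\Pi$ that are feasible under $P$.
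\end{objective}

\subsection{Assumptions}
\begin{assumption}[Slater's condition]\label{ass:slater}
The agent is given $\pi^0\in\Pi$ and $\xi\in(0,H]$ with $V_c^{P,\pi^0}\ge\ell+\xi$.
\end{assumption}

\begin{assumption}[Separation]\label{ass:sep}
The agent is given $0\le\epsilon_s\le\sigma_s\le1$ with $\tv{P(z)}{\Psim(z)}\in[0,\epsilon_s]\cup[\sigma_s,1]$ for all $z\in\mc Z$.
\end{assumption}

The \emph{separation gap} is $\gamma=\sigma_s-\epsilon_s$, and the \emph{mismatch region} is
\[
\mc B=\{z\in\mc Z:\tv{P(z)}{\Psim(z)}\ge\sigma_s\}.
\]

\section{Algorithm Design}
Algorithm~\ref{alg} restates the algorithm of \citet{ni2026} without change. Ties are broken by an arbitrary rule. If the rule is randomized, we condition on its seed.

\begin{algorithm}[ht]
\caption{Safe sim-to-real RL \citep{ni2026}}\label{alg}
\begin{algorithmic}[1]
\Require $\pi^0$, $\xi$, $\epsilon_s$, $\sigma_s$, $\Psim$, tolerance $\tau\in(0,\xi/4]$, confidence $\delta\in(0,1)$
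\For{$t=1,2,\dots$}
  \State Compute $\Bh^t$, $\hat P^t$ and $U^t$ from the first $t-1$ trajectories, as described below
  \If{$V_c^{\hat P^t,\pi^0}<\ell+\xi/2$}
    \State $\pi^t\gets\pi^0$
  \Else
    \State Choose $\bar\pi^t\in\Pi$ maximizing $U^t(\pi)$ subject to $V_c^{\hat P^t,\pi}\ge\ell$
    \State $\Delta^t\gets\min\{H,U^t(\bar\pi^t)\}$; \textbf{if} $\Delta^t\le\tau$ \textbf{then} leave the loop
    \State $\nu^t\gets[\ell+\Delta^t-V_c^{\hat P^t,\bar\pi^t}]_+$ and $\alpha^t\gets\xi/(\xi+\nu^t)$
    \State $\pi^t\gets\alpha^t\bar\pi^t+(1-\alpha^t)\pi^0$
  \EndIf
  \State Roll out $\pi^t$ and record $(z_h^t,s_{h+1}^t)_{h\in[H]}$
\EndFor
\State Given $r\in\mc F$, \Return $\pout\in\Pi$ maximizing $V_r^{\hat P^t,\pi}$ subject to $V_c^{\hat P^t,\pi}\ge\ell+\tau$
\end{algorithmic}
\end{algorithm}

\textbf{Estimating the mismatch region.}
Let $n^t(z)$ count the visits to $z$ in the first $t-1$ trajectories, and let $n^t(z,s')$ count those followed by $s'$. Set $\Pemp t(s'\mid z)=n^t(z,s')/n^t(z)$, or $1/S$ if $n^t(z)=0$. The confidence radius is
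\[
\rho^t(z)=\min\Biggl\{1,\sqrt{\frac{\beta(n^t(z))}{\max\{2n^t(z),1\}}}\Biggr\},
\qquad \beta(n)=\log\frac{2M}{\delta}+S\log\bigl(8e(n+1)\bigr).
\]
Starting from $\Bh^0=\mc Z$, the set $\Bh^t$ is obtained by deleting from $\Bh^{t-1}$ every $z$ with
\begin{equation}\label{eq:test}
\tv{\Pemp t(z)}{\Psim(z)}+\rho^t(z)\le\frac{\epsilon_s+\sigma_s}{2}.
\end{equation}

\textbf{Constructing the hybrid model.}
The kernel $\hat P^t$ equals $\Pemp t$ on $\Bh^t$ and $\Psim$ elsewhere.

\textbf{Computing a safe exploration policy.}
The bonus $b^t$ and its value $U^t$ are defined by
\[
u^t(z)=\rho^t(z)\mathbf 1_{\{z\in\Bh^t\}},\qquad
b^t(z)=Hu^t(z)+H\epsilon_s\mathbf 1_{\{z\notin\Bh^t\}},\qquad
U^t(\pi)=V_{b^t}^{\hat P^t,\pi}.
\]
The value $U^t$ bounds the error of the hybrid model. We state this as a deterministic fact about the data, because we will apply it to data that do not come from $P$.

\begin{definition}
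Iteration $t$ is \emph{accurate} if $\tv{\Pemp i(z)}{P(z)}\le\rho^i(z)$ for all $i\le t$ and $z\in\mc Z$.
\end{definition}

\begin{lemma}\label{lem:error}
Let Assumption~\ref{ass:sep} hold and let iteration $t$ be accurate. For every policy $\pi$ and every $f\in\mc F$,
\[
\bigl|V_f^{P,\pi}-V_f^{\hat P^t,\pi}\bigr|\le\min\{H,U^t(\pi)\}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:error}.

\section{Theoretical Guarantees}
In the following statement, $\widetilde{\mc O}$ hides an absolute constant and one factor $\log(2HM/(\xi\epsilon\delta))$. When $\gamma=0$, the minimum is read as its first entry.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:slater} and~\ref{ass:sep} hold and that $\epsilon_s\le\xi/(4H^3)$. Let $\delta\in(0,1)$ and $0<\epsilon\le\min\{1,H-4H^4\epsilon_s/\xi\}$, and set $\tau=\xi\epsilon/(4H)+H^3\epsilon_s$. With probability at least $1-\delta$, Algorithm~\ref{alg} stops within
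\begin{equation}\label{eq:main}
\widetilde{\mc O}\biggl(\min\biggl\{\frac{H^7S^2|\mc A|}{\xi^2\epsilon^2},\;
\underbrace{\frac{H^6S|\mc B|}{\xi^2\epsilon^2}}_{(i)}
+\underbrace{\frac{H^3S(M-|\mc B|)}{\xi\epsilon}\Bigl(H+\frac1\gamma\Bigr)}_{(ii)}\biggr\}\biggr)
\end{equation}
real samples, and the following hold.
\begin{enumerate}
\item \textbf{Safe exploration.} Each policy $\pi^t$ that is rolled out is feasible under $P$.
\item \textbf{Planning accuracy.} For all $r\in\mc F$, the policy $\pout$ is feasible under $P$ and satisfies $V_r^{P,\pi^\star}-V_r^{P,\pout}\le\epsilon+4H^4\epsilon_s/\xi$.
\end{enumerate}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. We first compare the statement with the original one.

Theorem~4.1 of \citet{ni2026} has the same hypotheses and conclusions, except that its Term~(ii) is
\[
\frac{H^5S(M-|\mc B|)}{\xi\epsilon}\Bigl(1+\frac1{\gamma H^2}\Bigr)
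=\frac{H^3S(M-|\mc B|)}{\xi\epsilon}\Bigl(H^2+\frac1\gamma\Bigr).
\]
Theorem~\ref{thm:main} therefore implies it. For $\gamma\ge1/H$, our Term~(ii) is smaller by a factor of order $H$. If also $\mc B=\emptyset$, the whole bound drops from $H^6S^2|\mc A|/(\xi\epsilon)$ to $H^5S^2|\mc A|/(\xi\epsilon)$.

\textbf{Proof sketch.}
Consider an artificial environment in which each triple of $\Bh^t$ draws its next state from a P\'olya urn. The urn holds the next states seen so far at that triple, together with a tiny mass $\kappa$ on every state. This environment almost coincides with $\hat P^t$, so the expected bonus that the algorithm collects is almost the bonus it predicts. Each accurate iteration that does not stop thus collects, after normalization, an expected bonus of at least $4\theta$, where $\theta$ is of order $\xi\epsilon/H^3$. Since radii shrink with each visit, $N$ accurate iterations can collect only $\theta N+O(\log N)$. Such a run therefore has probability at most $e^{-\theta N+O(\log N)}$ against the urns. Returning to the real system multiplies this by at most $(N/\kappa)^{SM}$, which changes only the $O(\log N)$ term.

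\section{Conclusion and future work}
We proved the guarantee of \citet{ni2026} by analyzing their algorithm in an environment that follows the algorithm's own estimates. The price of returning to the real system is paid once for the whole run. This shortens the proof and improves the identification term.

\textbf{Limitations and future work.}
The leading term is unchanged, and we prove no lower bound. Our argument uses tabular counts. It would be interesting to extend it to other model classes whose estimator is close to a sequential predictor with small coding redundancy.

\appendix

\section{Comparison with related work}\label{app:comparison}
The proof of \citet{ni2026} uses fourteen lemmas, two of them quoted, together with a quoted simulation lemma. Ours uses six short lemmas, including the simulation lemma, and proves them all. Table~\ref{tab} shows what replaces each part.

\begin{table}[ht]
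\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Task & \citet{ni2026} & This paper\\
\midrule
Confidence radii & Time-uniform KL bound and Pinsker's inequality & Hoeffding's inequality\\
Model to real system & Donsker--Varadhan inequality, $(1+1/H)$ recursion, sum of squared radii & One likelihood ratio (Lemma~\ref{lem:urn})\\
Expected to actual visits & Count deviations for each triple, and a comparison of radii at counts and pseudo-counts & One exponential moment\\
Summing radii & Two integral comparisons and Cauchy--Schwarz & $\sum_{j\le x}j^{-1/2}\le2\sqrt x$\\
Identification cost & A deletion time, then a budget on expected visits & $\rho^t>\gamma/4$ on $\Bh^t\setminus\mc B$\\
Final bound & Two implicit inequalities and a self-bounding lemma & One explicit choice of $N$\\
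\bottomrule
\end{tabularx}
\end{table}

Several ingredients are due to \citet{ni2026} and are reproved here. They are Lemma~\ref{lem:error}, the triangle inequalities in Lemma~\ref{lem:region}, the safety computation, the use of $\alpha^t\ge\xi/(\xi+U^t(\bar\pi^t))$ to ensure progress, and the device of an auxiliary kernel equal to $P$ outside $\Bh^t$. Lemma~\ref{lem:plan} shortens their planning argument; interpolation toward the baseline also appears in \citet{huang2023}.

The other tools are classical. The union bound over subsets follows \citet{weissman2003}, and the simulation lemma goes back to \citet{kearns2002}. Summing radii over visits \citep{jaksch2010}, setting small bonuses aside \citep{simchowitz2019}, and the exponential moment in Step~3 below \citep{dann2017} are standard in RL. Lemma~\ref{lem:urn} is a crude form of the coding bound cited in the introduction.

\section{Proofs}
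Assumptions~\ref{ass:slater} and~\ref{ass:sep} are in force throughout.

\subsection{Concentration event}
We use the inequality of \citet{hoeffding1963}: for $x>0$, the average of $n$ i.i.d.\ variables in $[0,1]$ exceeds its mean by more than $x$ with probability at most $e^{-2nx^2}$.

\begin{lemma}\label{lem:conc}
In the real system, with probability at least $1-\delta/2$, every iteration that is reached is accurate.
\end{lemma}
\begin{proof}
The case $S=1$ is trivial, so let $S\ge2$. For each $z$, draw in advance an i.i.d.\ sequence from $P(z)$, and use its $j$th term as the next state at the $j$th visit to $z$. Let $\hat p_{z,n}$ be the empirical law of the first $n$ terms. The probability that $\hat p_{z,n}(D)-P(D\mid z)>\sqrt{\beta(n)/(2n)}$ for some $z$, some $D\subseteq\mc S$ and some $n\ge1$ is at most
\[
M2^S\sum_{n\ge1}e^{-\beta(n)}=\frac\delta2\sum_{n\ge1}\bigl(4e(n+1)\bigr)^{-S}\le\frac\delta2 .
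\]
This handles all radii below $1$. A radius equal to $1$, as at an unvisited triple, is always valid.
\end{proof}

\subsection{Analysis of the estimated mismatch region}
\begin{lemma}\label{lem:region}
Let iteration $t$ be accurate. (i) If $z\notin\Bh^t$, then $\tv{P(z)}{\Psim(z)}\le\epsilon_s$. (ii) If $z\in\Bh^t\setminus\mc B$, then $\rho^t(z)>\gamma/4$.
\end{lemma}
\begin{proof}
In case (i), $z$ satisfied \eqref{eq:test} at some iteration $i\le t$. The triangle inequality gives $\tv{P(z)}{\Psim(z)}\le(\epsilon_s+\sigma_s)/2$. This midpoint either equals $\epsilon_s$ or is less than $\sigma_s$, so Assumption~\ref{ass:sep} gives the claim. In case (ii), $z$ violates \eqref{eq:test} at iteration $t$, while the left side of \eqref{eq:test} is at most $\epsilon_s+2\rho^t(z)$. Hence $2\rho^t(z)>\gamma/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:error}}\label{app:error}
\begin{proof}
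We have $\tv{\hat P^t(z)}{P(z)}\le b^t(z)/H$ for all $z$, by accuracy on $\Bh^t$ and by Lemma~\ref{lem:region}(i) elsewhere. Lemma~\ref{lem:sim} with $R=\hat P^t$ and $R'=P$ bounds the error by $U^t(\pi)$. The error is also at most $H$, since both values lie in $[0,H]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first record what the stopping rule guarantees.

\begin{lemma}\label{lem:plan}
Let $0<\tau\le\xi/4$, and suppose that the algorithm stops at an accurate iteration $t$. For every $r\in\mc F$, the policy $\pout$ exists, is feasible under $P$, and satisfies $V_r^{P,\pi^\star}-V_r^{P,\pout}\le4H\tau/\xi$.
\end{lemma}
\begin{proof}
Write $V$ and $\hat V$ for values under $P$ and $\hat P^t$. Since $\tau<H$, stopping means that $U^t(\pi)\le\tau$ for every $\pi\in\Pi$ with $\hat V_c^\pi\ge\ell$. Taking Markov equivalents under $\hat P^t$ extends this to mixtures. By Lemma~\ref{lem:error}, every policy $\pi$ therefore satisfies
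\begin{equation}\label{eq:stop}
\hat V_c^\pi\ge\ell\quad\Longrightarrow\quad|V_f^\pi-\hat V_f^\pi|\le\tau\ \text{ for all }f\in\mc F.
\end{equation}
Let $\lambda=2\tau/\xi\le1/2$ and $\pi_\mu=(1-\mu)\pi^\star+\mu\pi^0$. For $\mu\in[\lambda,1]$ we have $V_c^{\pi_\mu}\ge\ell+2\tau$, so \eqref{eq:stop} shows that $\hat V_c^{\pi_\mu}\notin[\ell,\ell+\tau)$. At $\mu=1$ this value is at least $\ell+\xi/2$, because the algorithm stopped. By continuity in $\mu$, we get $\hat V_c^{\pi_\lambda}\ge\ell+\tau$.

The Markov equivalent of $\pi_\lambda$ under $\hat P^t$ is thus admissible in the problem defining $\pout$, which has a solution by compactness. Applying \eqref{eq:stop} to $\pout$ and to $\pi_\lambda$ gives $V_c^{\pout}\ge\ell$ and
\[
V_r^{\pout}\ge\hat V_r^{\pout}-\tau\ge\hat V_r^{\pi_\lambda}-\tau\ge V_r^{\pi_\lambda}-2\tau\ge V_r^{\pi^\star}-\lambda H-2\tau .
\]
Finally, $\lambda H+2\tau\le4H\tau/\xi$ because $\xi\le H$.
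\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound on $\epsilon$ gives $\tau\le\xi/4$. Put
\[
\theta=\frac{\xi\epsilon}{24H^3}\le\frac1H,\qquad\kappa=\frac{\theta}{HS},\qquad\text{so that}\qquad\tau=6H^2\theta+H^3\epsilon_s .
\]
The \emph{urn environment} generates trajectory $t$ with the kernel
\[
Q^t(s'\mid z)=
\begin{cases}
\dfrac{n^t(z,s')+\kappa}{n^t(z)+S\kappa},&z\in\Bh^t,\\[2ex]
P(s'\mid z),&z\notin\Bh^t.
\end{cases}
\]
Let $\PP$ and $\QQ$ be the laws of a run of Algorithm~\ref{alg} in the real system and in the urn environment. Under both laws, accuracy refers to the real kernel $P$. Lemmas~\ref{lem:error} and~\ref{lem:region} are deterministic, so they apply under both.

Let $\mc E_t$ be the event that iteration $t$ is reached, is accurate, and does not stop. It is determined by the first $t-1$ trajectories, and $\mc E_{t+1}\subseteq\mc E_t$. Define the normalized bonus collected at iteration $t$ by
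\[
Y_t=\frac1H\sum_{h=1}^Hu^t(z_h^t)\in[0,1],
\]
with $Y_t=0$ if there is no $t$th rollout. Write $\E_t$ for expectation under $\QQ$ given the first $t-1$ trajectories. We fix an integer $N\ge1$ and bound $\PP(\mc E_N)$ in four steps.

\medskip\noindent
\emph{Step 1: On $\mc E_t$, we have $\E_tY_t\ge4\theta$.}
For $z\in\Bh^t$, the law $Q^t(z)$ mixes $\hat P^t(z)$ with the uniform law, which gets weight at most $S\kappa=\theta/H$ if $n^t(z)\ge1$. If $n^t(z)=0$, both laws are uniform. Together with Lemma~\ref{lem:region}(i), this gives $\tv{Q^t(z)}{\hat P^t(z)}\le\epsilon_s+\theta/H$ for all $z$. By Lemma~\ref{lem:sim}, every policy $\pi$ satisfies
\begin{equation}\label{eq:predict}
\begin{aligned}
U^t(\pi)\le HV_{u^t}^{\hat P^t,\pi}+H^2\epsilon_s
&\le HV_{u^t}^{Q^t,\pi}+H^2(H-1)\Bigl(\epsilon_s+\frac\theta H\Bigr)+H^2\epsilon_s\\
&\le HV_{u^t}^{Q^t,\pi}+\tau-5H^2\theta .
\end{aligned}
\end{equation}
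We claim that $\pi^t$ follows some policy $\pi$ with $x:=U^t(\pi)>\tau$, and does so with probability at least $\xi/(\xi+x)$. In the first branch of the algorithm, take $\pi=\pi^0$. Lemma~\ref{lem:error} gives $x\ge V_c^{P,\pi^0}-V_c^{\hat P^t,\pi^0}>\xi/2>\tau$. In the second branch, take $\pi=\bar\pi^t$. Then $x>\tau$ because the algorithm does not stop, and $\nu^t\le\Delta^t\le x$ because $V_c^{\hat P^t,\bar\pi^t}\ge\ell$. This proves the claim. Since $u^t\ge0$, Inequality~\eqref{eq:predict} yields
\[
H^2\,\E_tY_t=HV_{u^t}^{Q^t,\pi^t}
\ge\frac{\xi\,(x-\tau+5H^2\theta)}{\xi+x}
\ge\frac{\xi\cdot5H^2\theta}{\xi+\tau}\ge4H^2\theta .
\]
Here the first fraction increases with $x$ because $5H^2\theta\le\tau$, and the last step uses $\tau\le\xi/4$.

\medskip\noindent
\emph{Step 2: On $\mc E_N$, the total bonus is small.}
Put $\theta_z=\theta$ for $z\in\mc B$ and $\theta_z=\max\{\theta,\gamma/4\}$ for $z\notin\mc B$. Let $W=\sum_{z\in\mc Z}1/\theta_z$. Among the $HN$ visits in the first $N$ trajectories, those with $u^t(z)\le\theta$ contribute at most $\theta N$ to $\sum_tY_t$.

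Any other visit has $z\in\Bh^t$ and $u^t(z)=\rho^t(z)>\theta_z$, by Lemma~\ref{lem:region}(ii). If it is the $j$th visit to $z$, then $\rho^t(z)\le\sqrt{\beta(N)/j}$, since $\max\{2(j-1),1\}\ge j$. This forces $j\le\beta(N)/\theta_z^2$. The radii at these visits to $z$ therefore sum to at most
\[
\sum_{1\le j\le\beta(N)/\theta_z^2}\sqrt{\frac{\beta(N)}{j}}\le\frac{2\beta(N)}{\theta_z}.
\]
Summing over $z$, we obtain
\begin{equation}\label{eq:budget}
\sum_{t=1}^NY_t\le\theta N+\frac{2\beta(N)W}{H}\qquad\text{on }\mc E_N.
\end{equation}

\medskip\noindent
\emph{Step 3: Long runs are unlikely against the urns.}
We have $e^{-y}\le1-y/2$ on $[0,1]$, so Step~1 gives $\E_te^{-Y_t}\le e^{-2\theta}$ on $\mc E_t$. Set $Z_0=1$ and $Z_t=\mathbf 1_{\mc E_t}e^{-(Y_1+\dots+Y_t)}$. Then $\E_tZ_t\le e^{-2\theta}Z_{t-1}$, and hence $\E_\QQ Z_N\le e^{-2\theta N}$. Bounding $Z_N$ from below on $\mc E_N$ by \eqref{eq:budget} gives
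\[
\QQ(\mc E_N)\le\exp\Bigl(\frac{2\beta(N)W}{H}-\theta N\Bigr).
\]

\medskip\noindent
\emph{Step 4: Return to the real system.}
Fix a sequence of $N$ trajectories in $\mc E_N$. Under either law, its probability is a factor for the agent's choices times a product of transition probabilities. The agent's factor is the same under $\PP$ and $\QQ$, and so are the transition probabilities at visits with $z\notin\Bh^t$.

Group the remaining transitions by triple. The sets $\Bh^t$ decrease, so the group of $z$ consists of its first $m$ visits, for some $m\le N$. These visits lie in different trajectories, so at each of them $n^t(z,\cdot)$ counts exactly the earlier ones. By Lemma~\ref{lem:urn}, the product over this group under $\PP$ is at most $(N/\kappa)^S$ times the product under $\QQ$. Multiplying over the $M$ triples and summing over sequences gives
\begin{equation}\label{eq:tail}
\PP(\mc E_N)\le\Bigl(\frac N\kappa\Bigr)^{SM}\QQ(\mc E_N)
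\le\exp\Bigl(SM\log\frac N\kappa+\frac{2\beta(N)W}{H}-\theta N\Bigr).
\end{equation}

\medskip\noindent
\textbf{Sample complexity.}
Choose
\[
C=\frac{2S}{\theta}\Bigl(M+\frac WH\Bigr),\qquad
\Lambda=\frac{32eM}{\kappa\delta},\qquad
N=\bigl\lceil2C\log(2C\Lambda)\bigr\rceil .
\]
Then $L:=\log(\Lambda N)=\log(2C\Lambda)+\log\frac N{2C}\le N/C$. Each of $\log(N/\kappa)$, $\beta(N)/S$ and $\log(2/\delta)$ is at most $L$, so
\[
SM\log\frac N\kappa+\frac{2\beta(N)W}{H}+\log\frac2\delta\le\theta CL\le\theta N .
\]
Thus \eqref{eq:tail} gives $\PP(\mc E_N)\le\delta/2$. By Lemma~\ref{lem:conc}, with probability at least $1-\delta$ all iterations are accurate and $\mc E_N$ fails. We work on this event from now on. The algorithm then stops before its $N$th rollout, having used at most $HN=\widetilde{\mc O}(HC)$ samples, where
\[
HC=\frac{2S}{\theta}\sum_{z\in\mc Z}\Bigl(H+\frac1{\theta_z}\Bigr).
\]
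Every summand is at most $2/\theta$, and a summand with $z\notin\mc B$ is also at most $H+4/\gamma$. Hence
\[
HC\le\min\biggl\{\frac{4SM}{\theta^2},\;\frac{4S|\mc B|}{\theta^2}+\frac{2S(M-|\mc B|)}{\theta}\Bigl(H+\frac4\gamma\Bigr)\biggr\}.
\]
Substituting $\theta=\xi\epsilon/(24H^3)$ proves \eqref{eq:main}.

\medskip\noindent
\textbf{Safe exploration.}
The baseline $\pi^0$ is feasible under $P$. In the second branch, Lemma~\ref{lem:error} gives $V_c^{P,\bar\pi^t}\ge V_c^{\hat P^t,\bar\pi^t}-\Delta^t\ge\ell-\nu^t$. Therefore
\[
V_c^{P,\pi^t}\ge\ell-\alpha^t\nu^t+(1-\alpha^t)\xi=\ell .
\]

\medskip\noindent
\textbf{Planning accuracy.}
By Lemma~\ref{lem:plan}, for every $r\in\mc F$ the policy $\pout$ is feasible under $P$, and its suboptimality is at most $4H\tau/\xi=\epsilon+4H^4\epsilon_s/\xi$.
\end{proof}

\section{Supporting lemmas}
\begin{lemma}[Simulation lemma]\label{lem:sim}
Let $R,R'$ be kernels with $\tv{R(z)}{R'(z)}\le g(z)$ for all $z$. For every policy $\pi$ and every $f\in\mc F$,
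\[
\bigl|V_f^{R,\pi}-V_f^{R',\pi}\bigr|\le(H-1)V_g^{R,\pi}.
\]
\end{lemma}
\begin{proof}
By averaging, it suffices to treat $\pi\in\Pi$. Let $v_h(s)$ be the expectation of $\sum_{i\ge h}f(z_i)$ under $(R',\pi)$ starting from $s_h=s$, with $v_{H+1}=0$. Telescoping and the Bellman equation for $v$ give
\begin{align*}
V_f^{R,\pi}-V_f^{R',\pi}
&=\E_{R,\pi}\sum_{h=1}^H\bigl(f(z_h)+v_{h+1}(s_{h+1})-v_h(s_h)\bigr)\\
&=\E_{R,\pi}\sum_{h=1}^H\sum_{s'}\bigl(R(s'\mid z_h)-R'(s'\mid z_h)\bigr)v_{h+1}(s').
\end{align*}
Since $0\le v_{h+1}\le H-1$, the inner sum has absolute value at most $(H-1)g(z_h)$.
\end{proof}

\begin{lemma}[Urn domination]\label{lem:urn}
Let $0<\kappa\le1/S$, $N\ge1$ and $0\le m\le N$. For every distribution $p$ on $\mc S$ and all $x_1,\dots,x_m\in\mc S$,
\[
\prod_{j=1}^mp(x_j)\le\Bigl(\frac N\kappa\Bigr)^{S}\prod_{j=1}^m\frac{|\{i<j:x_i=x_j\}|+\kappa}{j-1+S\kappa}.
\]
\end{lemma}
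\begin{proof}
Let $m_s$ be the number of occurrences of $s$. The $m!/\prod_sm_s!$ rearrangements of the sequence are equally likely under $p$, so the left side is at most $\prod_sm_s!/m!$. On the right side, the denominators multiply to at most $m!$. If $m_s\ge1$, the numerators with $x_j=s$ multiply to
\[
\kappa(1+\kappa)\cdots(m_s-1+\kappa)\ge\kappa\,(m_s-1)!\ge\frac\kappa N\,m_s!\,.
\]
If $m_s=0$, the empty product is also at least $(\kappa/N)\,m_s!$. Hence the right side is at least $\prod_sm_s!/m!$.
\end{proof}

\end{document}
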